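# Identification everywhere is coNEXP-hard for discrete concentration graph models with one hidden binary variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete undirected graphical models in which a hidden binary variable is adjacent to every observed variable. The question is whether the parametrization has full rank at all points where no log-linear parameter vanishes. Stanghellini and Vantaggi proposed a graphical characterization of this property. We prove that deciding it from the graph is coNEXP-hard, even among graphs that satisfy their conditions. The same holds for strict identification up to label swapping. Both problems are coNEXP-complete when the observed graph has a leaf and three pairwise non-adjacent nodes. The proposed conditions are neither sufficient nor necessary. No correct replacement can be checked in polynomial time, or, unless PSPACE = NEXP, in polynomial space. For every fixed bound on the clique size, we give a correct criterion for full rank that takes polynomial time.

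*Keywords:* computational complexity; contingency tables; hidden variables; identifiability; latent class; log-linear models

## 1. Introduction

A latent class model can be enlarged by letting the observed variables interact, within each class, along the edges of a graph. Its parameters may then be identified at most points and fail to be identified at others. The exceptional points matter because the usual likelihood asymptotics can break down there [8]. One would like to read from the graph whether such points exist, as can be done for linear structural equation models [9].

For a binary hidden variable, this question was posed by Stanghellini and Vantaggi [15]. They stated two graphical conditions as being jointly equivalent to full rank of the Jacobian wherever all log-linear parameters are non-zero. Related work mostly concerns generic identification: see [2] for conditionally independent blocks, [3] for Bayesian networks and [1] for decomposable graphs.

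In this paper we determine how far a characterization of this kind can go. We show that the property is coNEXP-hard, whereas the conditions of [15] can be checked in polynomial space. Two examples show that those conditions are incorrect, and the lower bound obstructs their repair on general graphs. We then show that a repair exists when the cliques have bounded size.

Lower bounds are known for other identification problems. Checking the latent-factor half-trek criterion is NP-hard [5]. Uniqueness of the parameters of a linear structural equation model, given a covariance matrix, is hard for the universal theory of the reals [7]. So is identifiability of parametrized families of hidden Markov models [16]. All these problems lie in PSPACE. We know of no earlier lower bound for the models considered here.

Section 2 fixes the notation and Section 3 states the results. The lower bound is derived in Section 4, and Section 5 discusses what remains open. The remaining proofs are in two appendices.

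## 2. The model and notions of identification

Let $G$ be an undirected graph on the set $O=\{1,\dots,n\}$ of observed variables, each with at least two levels. The hidden binary variable $A_0$ is adjacent to all of them and is not counted as a node of $G$. A *clique* is a maximal complete set and a *leaf* is a node of degree one. We write $N(J)$ for the set of nodes adjacent to every node of $J$.

Suppose first that the observed variables are binary, and put $x^I=\prod_{i\in I}x_i$. For $B\subseteq O$, let $V_B$ be the space of functions spanned by the $x^I$ with $I\subseteq B$ complete, the empty set included. An element of $V_B$ is *full* if all these monomials have non-zero coefficients. With more levels, the basis consists of the products $\prod_{i\in I}\mathbf 1[x_i=m_i]$ with $I$ complete and all $m_i\ne0$.

In the corner point parametrization, the logarithm of the expected count of cell $(a_0,x)$ is $f(x)+a_0h(x)$, with $f,h\in V_O$. The parameter is $\beta=(f,h)$, and the observed table has expectation
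$$
\mu=e^{f}+e^{f+h}.
$$
As in [15], the parameter space $\Omega$ is the set where both $f$ and $h$ are full. *Label swapping* is the map $(f,h)\mapsto(f+h,-h)$, which preserves $\mu$.

Let $D(\beta)$ be the Jacobian of $\beta\mapsto\mu$. The model is *full rank everywhere* if $D(\beta)$ has full column rank for all $\beta\in\Omega$. It is *strictly identified* if any two points of $\Omega$ with the same $\mu$ are equal or related by label swapping.

The derivative of $\mu$ in the direction $(-u,u+v)$ is $e^f(e^hv-u)$. Hence $D(\beta)$ is rank deficient exactly when
$$
u=e^{h}v,\qquad u,v\in V_O, \tag{1}
$$
has a solution with $v\ne0$. Products of functions are always pointwise.

**Lemma 1.** *Being full rank everywhere and being strictly identified both depend only on $G$, and not on the numbers of levels.*

From now on all variables are binary. Put $\Delta_ih=h|_{x_i=1}-h|_{x_i=0}$. The next lemma restates the classical identification of the latent class model with three indicators.

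**Lemma 2.** *Let $f,h\in V_O$ and let $i,j,k$ be pairwise non-adjacent. Suppose that $\Delta_ih$, $\Delta_jh$ and $\Delta_kh$ are non-zero at a cell $x$. Let $K$ be the set of eight cells that agree with $x$ outside $\{i,j,k\}$. Then:*

*(a) every solution of (1) vanishes on $K$;*

*(b) every parameter with the same $\mu$ as $(f,h)$ agrees on $K$ with $(f,h)$ or with its label swap.*

Both lemmas are proved in Appendix A.

## 3. Main results

We begin with the conditions of [15].

**Definition 1.** A *generalized identifying sequence* for a clique $C$ is a sequence of complete sets $C=S_0,S_1,\dots,S_q$ of non-increasing size, with $|S_q|=1$, such that for $r<q$ every node of $S_r$ is joined in the complementary graph to some node of $S_{r+1}$.

Theorems 1–3 of [15] assert that the model is full rank everywhere if and only if:

(i) $G$ has three pairwise non-adjacent nodes;

(ii) every clique with more than one node has a generalized identifying sequence.

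**Example 1 (the conditions are not sufficient).** Let $G$ have edges $12,23,24,35,45$. The nodes $1,3,4$ give (i). Condition (ii) holds, with the sequences
$$
(12,5),\quad(35,1),\quad(45,1),\quad(23,45,1),\quad(24,35,1).
$$
Take
$$
h=(1-x_2)(1+x_1+x_3+x_4)+x_5(x_3+x_4-1),\qquad v=x_2(x_3-x_4).
$$
Then $h$ is full and $hv=0$, so $u=v$ solves (1). The proof in [15] arranges the blocks of $D(\beta)$ belonging to complete sets of equal size in triangular form. Here the cells with $x_2=x_3=x_4=1$ have to serve both $\{2,3\}$ and $\{2,4\}$.

**Example 2 (the conditions are not necessary).** Let $G$ be complete bipartite, with sides $A$ and $B$ of size six. In Definition 1 an edge can only be followed by another edge, so (ii) fails.

Let $h$ be full and let $(u,v)$ solve (1). For $i\in A$, the function $\Delta_ih$ is affine in $x_B$ with six non-zero slopes. By Erdős's form of the Littlewood–Offord lemma [10], such a function has at most $\binom63=20$ zeros in $\{0,1\}^6$. So there are at most $6\cdot20/4=30$ values of $x_B$ at which four or more of these six functions vanish. At the other 34 or more values, Lemma 2 gives $v(\cdot,x_B)=0$. For fixed $x_A$, the function $v$ is affine in $x_B$, and a non-zero affine function has at most 32 zeros. Hence $v=0$, and the model is full rank everywhere.

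Our main theorem shows that a modification of Definition 1 should not be expected to remove these failures. Recall that NEXP is the class of problems solvable in nondeterministic time $2^{n^{O(1)}}$, and that coNEXP consists of their complements. Hardness refers to polynomial-time many-one reductions; see [4].

**Theorem 1.** *Consider the problems of deciding, from $G$, whether the model is full rank everywhere and whether it is strictly identified.*

*(a) Both are coNEXP-hard, even for graphs that have a leaf and satisfy (i) and (ii).*

*(b) For graphs that have a leaf and satisfy (i), the two properties are equivalent and the problem is coNEXP-complete.*

By the time hierarchy theorem, there is therefore an $\varepsilon>0$ such that no algorithm decides either property on all graphs in time $O(2^{n^\varepsilon})$. This consequence is unconditional. Unless EXP = NEXP, neither property can be decided in time polynomial in the number $2^n$ of cells.

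Condition (ii) can be verified for each clique by guessing the sets $S_r$ one at a time. By Savitch's theorem, (i) and (ii) can thus be checked in polynomial space. Unless PSPACE = NEXP, no condition with this feature characterizes either property.

The difficulty lies entirely in the exceptional points. By Lemma 2, every graph satisfying (i) gives full rank outside finitely many hyperplanes.

The graphs in Theorem 1 have large cliques. The second theorem shows that, for the rank property, this is unavoidable.

**Theorem 2.** *There are numbers $t_d=2^{O(d^8)}$ with the following properties, for binary variables and graphs whose cliques have at most $d$ nodes.*

*(a) If $D(\beta)$ is rank deficient, then (1) has a non-zero solution with $u,v\in V_T$ for some $T$ with $|T|\le t_d$.*

*(b) The model fails to be full rank everywhere if and only if there are $T\subseteq O$ with $|T|\le t_d$ and $S\subseteq\{0,1\}^T$ such that:*

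- *$e^{g}v\in V_T$ for some full $g\in V_T$ and some non-zero $v\in V_T$ vanishing outside $S$;*
- *for every non-empty complete $J\subseteq O\setminus T$, some full element of $V_{T\cap N(J)}$ vanishes on $S$.*

*For fixed $d$, this condition can be checked in time polynomial in $n$.*

*(c) For $d\ge3$, no bound smaller than $2^{d-3}$ is valid in (a), even for $\beta\in\Omega$.*

The proof is in Appendix B.

## 4. Identification when the graph has a leaf

We first reduce identification to the existence of functions with disjoint supports. We then use this description to encode a system of exponentially many constraints in a small graph.

**Proposition 1.** *Let $G$ satisfy (i) and have a leaf $c$ with neighbour $b$. Let $L$ be the set of the other neighbours of $b$, and put $Z=O\setminus(L\cup\{b,c\})$. The following are equivalent:*

*(a) the model is not full rank everywhere;*

*(b) the model is not strictly identified;*

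*(c) there is a non-zero $v\in V_L$ such that, for every non-empty complete $J\subseteq Z$, some full $h_J\in V_{L\cap N(J)}$ satisfies $h_Jv=0$.*

*Proof.* By (i), there are two non-adjacent nodes $i,j\notin\{b,c\}$. For full $h$, Lemma 2 applies to $c,i,j$ at the cell $0$. Let $K$ be the corresponding set of eight cells.

Under (a), take a non-zero solution $(u,v)$ of (1) at a point $(f,h)\in\Omega$. Under (b), take points $(f,h),(f',h')\in\Omega$ with the same $\mu$ that are neither equal nor swapped. After swapping the second if necessary, they agree on $K$. Put $u=f'-f$ and $v=f'+h'-f-h$, so that
$$
e^u-1=-e^h(e^v-1).
$$
In both cases $u,v\in V_O$ are non-zero, have the same support and vanish on $K$. Moreover, on that support the value $h(x)$ is determined by the pair $(u(x),v(x))$.

On $\{x_b=0\}$, the operator $\Delta_c$ sends every element of $V_O$ to a constant. This constant is zero for $u$ and $v$, which vanish on $K$, and is non-zero for $h$. Changing $x_c$ therefore changes $h$ without changing $(u,v)$. It follows that $u$ and $v$ vanish on $\{x_b=0\}$.

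All monomials of $u$ and $v$ thus contain $x_b$, so neither function involves $x_Z$. Consequently $h$ does not vary with $x_Z$ on the support of $v$. Expand $h=\sum_Jx^Jh_J$ over the complete sets $J\subseteq Z$. For $J\ne\varnothing$, the function $h_J$ is a full element of $V_{L\cap N(J)}$, and $h_Jv=0$. Fixing $x_b=1$ and a suitable value of $x_c$ in $v$ gives (c).

Conversely, assume (c). Choose full functions $f\in V_O$ and $q\in V_{L\cup\{c\}}$, and put
$$
h=(1-x_b)q+\sum_{J\ne\varnothing}x^Jh_J,\qquad \tilde v=x_bv.
$$
Then $h$ is full in $V_O$ and $h\tilde v=0$. Hence $e^h\tilde v=\tilde v$, which gives (a).

For small $\varepsilon>0$, the distinct points
$$
(f-\varepsilon\tilde v,\ h+2\varepsilon\tilde v)\quad\text{and}\quad(f+\varepsilon\tilde v,\ h-2\varepsilon\tilde v)
$$
lie in $\Omega$. They give the same $\mu$, because at each cell either $\tilde v=0$ or $h=0$. They are not related by label swapping, because their second components have the same non-zero value at the cell $0$. This gives (b). ∎

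A *face* of a cube $\{0,1\}^P$ is a subset obtained by fixing some coordinates. We write it as $\sigma\in\{0,1,*\}^P$, where $*$ marks a free coordinate. The number of ones in $a$ is denoted by $|a|$.

**Definition 2.** A *test* on $\{0,1\}^k$ is a triple $(P,Q,\rho)$, where $P,Q\subseteq\{1,\dots,k\}$ are disjoint and $\rho\in\{0,1\}^Q$. Given $F:\{0,1\}^k\to\mathbb R$, a face $\sigma$ of $\{0,1\}^P$ is *null* if
$$
\sum_{a\in\sigma}(-1)^{|a|}F(a,\rho,r)=0 \tag{2}
$$
for every assignment $r$ of the coordinates outside $P\cup Q$. The function $F$ *passes* the test if the null faces cover $\{0,1\}^P$.

**Remark 1.** A test with $P=\varnothing$ says that $F$ vanishes on the face given by $\rho$. A test with $P=\{i\}$ says that $F$ does not depend on coordinate $i$ on that face. We call these tests *elementary*.

To a list $\mathcal T$ of tests, with $k\ge1$, we attach a graph $G_{\mathcal T}$. Let $L=\{1,\dots,k\}\times\{0,1\}$, and join two nodes of $L$ when their first coordinates differ. Add a node $b$ adjacent to all of $L$, and a leaf $c$ adjacent to $b$. For each test $\theta=(P,Q,\rho)$, add a node $z_\theta$ whose set of neighbours is
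$$
N_\theta=(P\times\{0,1\})\cup\{(i,1-\rho_i):i\in Q\}.
$$
The nodes $c,(1,0),(1,1)$ show that (i) holds. Example 1 is the case of a single test with $k=1$ and $P=\{1\}$.

**Proposition 2.** *The model of $G_{\mathcal T}$ fails to be full rank everywhere if and only if some non-zero $F$ passes every test in $\mathcal T$.*

*Proof.* By Proposition 1, failure means that there are a non-zero $v\in V_L$ and full functions $h_\theta\in V_{N_\theta}$ with $h_\theta v=0$. Write $y_{i0},y_{i1}$ for the variables of the $i$th pair of nodes in $L$.

*Step 1: normalization.* Suppose that the restriction $v'$ of $v$ to $y_{i0}=y_{i1}=0$ is non-zero. Let $h'_\theta$ be the same restriction of $h_\theta$. Replace $v$ and $h_\theta$ by
$$
y_{i0}v'\qquad\text{and}\qquad h'_\theta\Bigl(1+\sum_{e:\,(i,e)\in N_\theta}y_{ie}\Bigr).
$$
Both nodes of the pair are adjacent to the rest of $L$, so these functions again have the required properties. After treating each pair in turn, we may assume that $v$ vanishes whenever some pair equals $(0,0)$. Equivalently, for some non-zero $F$,
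$$
v=\sum_{a\in\{0,1\}^k}(-1)^{|a|}F(a)\,y^a,\qquad y^a=\prod_{i=1}^ky_{ia_i}. \tag{3}
$$

*Step 2: a dual basis.* For one pair, consider the points $p_0=(1,0)$, $p_1=(0,1)$ and $p_*=(1,1)$. The basis of affine functions dual to them is
$$
\ell_0=1-y_{i1},\qquad \ell_1=1-y_{i0},\qquad \ell_*=y_{i0}+y_{i1}-1.
$$
For a face $\sigma$ of $\{0,1\}^P$, define the point $p_\sigma$ pair by pair, and let $\ell_\sigma$ be the corresponding product. Every $g\in V_{P\times\{0,1\}}$ equals $\sum_\sigma g(p_\sigma)\ell_\sigma$.

The monomial $\prod_{i\in P}y_{i,1-a_i}$ occurs in $\ell_\sigma$ exactly when $a\in\sigma$, and then all its divisors occur too. For $v$ as in (3), the value $v(p_\sigma,p_\rho,p_r)$ is, up to sign, the sum in (2).

*Step 3: one test.* We show that $F$ passes $\theta=(P,Q,\rho)$ exactly when the function (3) is annihilated by a full $h_\theta\in V_{N_\theta}$.

Given such an $h_\theta$, let $g$ be its restriction to $p_\rho$. This sets the variables $y_{i,1-\rho_i}$ to zero, so $g$ is full in $V_{P\times\{0,1\}}$. By Step 2, every $a\in\{0,1\}^P$ lies in a face $\sigma$ with $g(p_\sigma)\ne0$. Since $h_\theta v=0$, that face is null.

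Conversely, suppose that the null faces cover $\{0,1\}^P$, and put
$$
h_\theta=\ell_\rho\sum_{\sigma\text{ null}}\lambda_\sigma\ell_\sigma.
$$
By Step 2, this function is full for generic coefficients $\lambda_\sigma$. At a cell where some pair is $(0,0)$, we have $v=0$. At any other cell with $h_\theta\ne0$, the pairs in $Q$ form $p_\rho$ and those in $P$ form $p_\sigma$ for a null $\sigma$. There $v$ is a signed sum of the expressions (2), so it vanishes. Hence $h_\theta v=0$. ∎

**Lemma 3.** *If every $a\in\{0,1\}^k$ satisfies $a_Q=\rho$ for some test $(P,Q,\rho)\in\mathcal T$, then $G_{\mathcal T}$ satisfies (ii).*

*Proof.* For the clique $\{b,c\}$, take $S_1=\{z_\theta\}$ with any $\theta$. For a clique not containing $b$, take $S_1=\{c\}$.

The remaining cliques are $C=\{b\}\cup\{(i,a_i):1\le i\le k\}$. Choose $\theta$ with $a_Q=\rho$, and put
$$
S_1=\{z_\theta\}\cup\{(i,1-a_i):i\in P\},\qquad S_2=\{c\}.
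$$
The set $S_1$ is complete and no larger than $C$. The node $z_\theta$ is adjacent neither to $b$ nor to any $(i,a_i)$ with $i\notin P$. For $i\in P$, the nodes $(i,a_i)$ and $(i,1-a_i)$ are non-adjacent. Finally, $c$ has no neighbour in $S_1$. ∎

It remains to show that tests can express a hard problem. Write a function on $\{0,1\}^2$ as $[\alpha_{00},\alpha_{01},\alpha_{10},\alpha_{11}]$, and call it *balanced* if it passes the test with $P=\{1,2\}$. This means that either $\alpha_{00}+\alpha_{11}=\alpha_{01}+\alpha_{10}$, or every non-zero entry equals one of its two neighbours in the square.

**Definition 3.** A *square system* has finitely many unknown functions $R_j:\{0,1\}^m\to\mathbb R$, called *registers*, and constraints of three kinds:

- a given register does not depend on a given coordinate $\xi_i$;
- a given register vanishes on a given face;
- for four given registers, $[R_{j_1}(\xi),R_{j_2}(\xi),R_{j_3}(\xi),R_{j_4}(\xi)]$ is balanced for every $\xi$.

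A solution is *non-zero* if some register is not identically zero.

**Proposition 3.** *Deciding whether a square system has a non-zero solution is NEXP-hard, with $m$ given in unary.*

*Proof.* We use the truth problem for dependency quantified Boolean formulas, which is NEXP-complete [14]. The input is a Boolean formula $\varphi(\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_r)$ together with sets $E_1,\dots,E_r\subseteq\{1,\dots,m\}$. The question is whether there are Boolean functions $\eta_l(\xi_{E_l})$ that make $\varphi$ true for every $\xi$. We may assume that $\varphi$ uses only $\neg$ and $\vee$.

The following facts are immediate from the description of balanced squares.

1. $[U,U,U,X]$ is balanced if and only if $X\in\{0,U\}$.
2. $[0,X,W,0]$ is balanced if and only if $W=-X$.
3. For $X\in\{0,1\}$ and $W\in\{0,-1\}$, $[X,1,W,0]$ is balanced if and only if $X=1+W$.
4. For $X,X',X''\in\{0,1\}$, $[X,X',X'',0]$ is balanced if and only if $X=X'\vee X''$.

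Take a register $0$ that vanishes everywhere and a register $U$ that depends on no coordinate. For every distinct subformula $\psi$, take registers $R_\psi,R'_\psi,R''_\psi$ and require the following squares to be balanced:
$$
[U,U,U,R_\psi],\quad[U,U,U,R'_\psi],\quad[0,R'_\psi,R''_\psi,0],\quad[R_\psi,U,R''_\psi,0].
$$
If $U=0$, facts 1 and 2 force all registers to vanish. All constraints are invariant under a common scaling, so in a non-zero solution we may take $U=1$. By facts 1–3, the four requirements then say precisely that $R_\psi$ is Boolean, $R'_\psi=1-R_\psi$ and $R''_\psi=-R'_\psi$.

Add the following constraints.

- If $\psi=\xi_i$, then $R_\psi$ vanishes on $\{\xi_i=0\}$ and $R'_\psi$ vanishes on $\{\xi_i=1\}$.
- If $\psi=\eta_l$, then $R_\psi$ does not depend on $\xi_i$ for $i\notin E_l$.
- If $\psi=\neg\chi$, then $[R_\psi,R'_\chi,0,0]$ is balanced.
- If $\psi=\chi_1\vee\chi_2$, then $[R_\psi,R_{\chi_1},R_{\chi_2},0]$ is balanced.
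- The register $R'_\varphi$ vanishes everywhere.

By fact 4 and induction on $\psi$, the solutions with $U=1$ correspond exactly to the choices of functions $\eta_l(\xi_{E_l})$ that make $\varphi$ identically true. ∎

**Lemma 4.** *From a square system one can construct, in polynomial time, a list of tests that satisfies the assumption of Lemma 3, and that is passed by some non-zero $F$ if and only if the system has a non-zero solution.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Proposition 3 and Lemma 4 turn a dependency quantified formula into a graph $G_{\mathcal T}$ in polynomial time. The graph has a leaf and satisfies (i), and it satisfies (ii) by Lemma 3. By Propositions 1 and 2, the model has both identification properties if the formula is false, and neither if it is true. This proves (a).

The equivalence in (b) is Proposition 1. It remains to place condition (c) of that proposition in NEXP. Guess a set $S\subseteq\{0,1\}^L$, and check that some non-zero element of $V_L$ vanishes outside $S$. For every non-empty complete $J\subseteq Z$, compute the subspace of $V_{L\cap N(J)}$ that vanishes on $S$. It contains a full element exactly when no coefficient is identically zero on it. These checks require $2^{O(n)}$ Gaussian eliminations on $0$–$1$ matrices of size $2^{O(n)}$. ∎

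## 5. Concluding remarks

Identification everywhere is a property of the graph alone, as proposed in [15], but it has no efficient characterization on general graphs. The lower bound extends at once to any class of models containing ours. In particular it applies to the class in Theorem 1 of [15], where the hidden node need not be adjacent to all observed nodes.

We have proved completeness only for graphs with a leaf that satisfy (i). For general graphs, the substitution $t_j=e^{\beta_j}$ expresses failure of either property as an existential sentence over the reals of size $2^{O(n)}$. Such sentences can be decided in space polynomial in their size [6], so both problems are in EXPSPACE. We do not know whether they are in coNEXP.

For bounded cliques, Theorem 2 gives a polynomial algorithm whose exponent is too large for practical use. It leaves open strict identification, as well as the form of an explicit criterion for small $d$.

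## Appendix A: Proofs of Lemmas 1, 2 and 4

### Proof of Lemma 1

Substituting $\mathbf 1[x_i\ne0]=\sum_{m\ne0}\mathbf 1[x_i=m]$ for each binary variable embeds the binary space $V_O$ in the general one. The embedding preserves fullness and pointwise identities. So a failure of either property for binary variables gives a failure for any numbers of levels.

Conversely, the boxes $\prod_i\{0,m_i\}$ with all $m_i\ne0$ cover the table. Restriction to a box maps $V_O$ to the binary space and preserves fullness. A non-zero solution of (1) is non-zero on some box, which settles the rank property.

If the binary model is strictly identified, two points of $\Omega$ with the same $\mu$ are equal or swapped on each box. Every box contains the cell $0$, where $h\ne0$. Hence the same alternative holds on all boxes. ∎

### Proof of Lemma 2

Use coordinates $\zeta\in\{0,1\}^3$ on $K$. Every element of $V_O$ is affine on $K$. Write
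$$
v=v_0+\sum_rv_r\zeta_r,\qquad e^h=\gamma\prod_r\alpha_r^{\zeta_r},
$$
where $\gamma>0$, $\alpha_r>0$ and $\alpha_r\ne1$. The coefficient of $\zeta^I$ in $e^hv$ is
$$
\gamma\prod_{r\in I}(\alpha_r-1)\cdot\Bigl(v_0+\sum_{r\in I}\frac{\alpha_rv_r}{\alpha_r-1}\Bigr).
$$
If (1) holds, this vanishes for $|I|\ge2$. Comparing $I=\{1,2,3\}$ with its subsets of size two gives $v_1=v_2=v_3=0$, and then $v_0=0$. This proves (a).

On $K$, the array $\mu$ is the sum of the product arrays $e^f$ and $e^{f+h}$. Their factors are linearly independent in each of the three directions. By Kruskal's theorem [12], such a decomposition into two product arrays is unique up to the order of the terms. This proves (b). ∎

### Proof of Lemma 4

Introduce a *label* for each register $j$, each square constraint $\kappa$ and each index $i\le m$. For $s\in\{0,1\}^2$, let $j(\kappa,s)$ be the register in position $s$ of $\kappa$.

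The coordinates of the cube $\{0,1\}^k$ are $s\in\{0,1\}^2$, two vectors $\xi,\xi'\in\{0,1\}^m$, and one bit for each label. The set $M$ of labels whose bit is 1 is the *mode*, and we write $F_M(s,\xi,\xi')$ for the value of $F$.

The *active* modes are all sets $\{j\}$, $\{\kappa\}$ and $\{j,\kappa\}$, together with the sets $\{j,i\}$ for which $R_j$ is required not to depend on $\xi_i$. Impose the following.

**(T1)** $F_M=0$ for every inactive mode $M$.

**(T2)** $F_{\{j\}}$ does not depend on $s$. It vanishes where $\xi_i\ne\xi'_i$ for some $i$, and where $\xi$ lies in a face on which $R_j$ is required to vanish.

**(T3)** For active $\{j,i\}$, the function $F_{\{j,i\}}$ depends on neither $\xi_i$ nor $\xi'_i$, and equals $F_{\{j\}}$ where $\xi_i=\xi'_i$.

**(T4)** If $j=j(\kappa,s)$, then $F_{\{j\}}(s,\cdot)=F_{\{j,\kappa\}}(s,\cdot)=F_{\{\kappa\}}(s,\cdot)$. Otherwise $F_{\{j,\kappa\}}(s,\cdot)=0$.

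**(T5)** For each $\kappa$, $F$ passes the test in which $P$ consists of the coordinates of $s$ and $\xi$, and $\rho$ fixes the mode to be $\{\kappa\}$.

By Remark 1, (T1)–(T4) are expressed by polynomially many elementary tests. For (T1), use one test for each inactive mode with at most two labels, and one for each triple of labels, setting their three bits to 1. Each equality in (T3) and (T4) compares modes that differ in one bit.

Every point of the cube agrees with the assignment $\rho$ of some test. For inactive modes this comes from (T1). For the modes $\{j\}$ and $\{j,i\}$ it comes from the independence requirements in (T2) and (T3). For $\{j,\kappa\}$ it comes from (T4), and for $\{\kappa\}$ from (T5). So the assumption of Lemma 3 holds.

Condition (T2) says that
$$
F_{\{j\}}(s,\xi,\xi')=\mathbf 1[\xi=\xi']\,R_j(\xi)
$$
for functions $R_j$ that satisfy the vanishing constraints. Condition (T3) can then be met exactly when $R_j$ does not depend on $\xi_i$, and it determines $F_{\{j,i\}}$. Conditions (T1) and (T4) determine all remaining values, and give
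$$
F_{\{\kappa\}}(s,\xi,\xi')=\mathbf 1[\xi=\xi']\,R_{j(\kappa,s)}(\xi).
$$
Thus the functions $F$ satisfying (T1)–(T4) correspond linearly and bijectively to the families of registers satisfying the constraints of the first two kinds.

In (T5), the coordinates outside $P\cup Q$ are those of $\xi'$. Consider a face $\tau\times\sigma$, where $\tau$ is a face of the square and $\sigma$ is a face of $\{0,1\}^m$. For fixed $\xi'$, only the terms with $\xi=\xi'$ contribute to (2). Hence this face is null exactly when
$$
\sum_{s\in\tau}(-1)^{|s|}R_{j(\kappa,s)}(\xi')=0\qquad\text{for every }\xi'\in\sigma.
$$
In particular, if $\tau\times\sigma$ is null, so is $\tau\times\{\xi\}$ for each $\xi\in\sigma$. The null faces therefore cover all pairs $(s,\xi)$ if and only if the square of $\kappa$ is balanced at every $\xi$. ∎

## Appendix B: Proof of Theorem 2

### Part (a)

We adapt an argument of Kothari, Kovacs-Deak, Wang and Yang [11] on the rational degree of Boolean functions. It combines the use of Markov's inequality by Nisan and Szegedy [13] with a hitting set recursion attributed to Nisan and Smolensky. The additional step here is the function $g$ below, which deals with the exponential in (1).

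Put $r=\binom{d+2}{2}$ and $m_d=r+2d^3r^2$. Let $(u,v)$ be a non-zero solution of (1), where $h\in V_O$ is non-constant but need not be full. We claim that some set of at most $m_d$ nodes meets every monomial of top degree in $h$.

Choose an inclusion-maximal set $A\subseteq O$ such that
$$
g=v\prod_{i\in A}\Delta_ih
$$
is not identically zero. By Lemma 2, $A$ has no three pairwise non-adjacent nodes. It also has no complete subset of size $d+1$. The Ramsey bound $R(3,d+1)\le\binom{d+2}{2}$ gives $|A|<r$, so $g$ has degree at most $dr$. By maximality, $g\,\Delta_ih=0$ for every $i\notin A$.

Take a maximal family $I_1,\dots,I_M$ of pairwise disjoint sets that avoid $A$ and index monomials of top degree in $h$. Let $x^*$ maximize $|g|$.

Fix $l$ and $i\in I_l$. The coefficient of $x^{I_l}$ in $h$ is unchanged when the variables outside $I_l$ are fixed as in $x^*$. So $\Delta_ih$ is non-zero at a cell obtained from $x^*$ by flipping the coordinates in some set $B_l\subseteq I_l$. At that cell $g=0$.

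Now flip each block $B_l$ of $x^*$ independently with probability $\pi$, and let $\phi(\pi)$ be the expected value of $g$. Then $\phi$ is a polynomial of degree at most $dr$, with $|\phi|\le|g(x^*)|$ on $[0,1]$. Since flipping exactly one block gives the value zero,
$$
\phi(\pi)=(1-\pi)^Mg(x^*)+O(\pi^2),\qquad\text{so}\qquad \phi'(0)=-Mg(x^*).
$$
Markov's inequality on $[0,1]$ states that $\max|\phi'|\le2(\deg\phi)^2\max|\phi|$. Hence $M\le2d^2r^2$, and the set $A\cup I_1\cup\dots\cup I_M$ proves the claim.

Build a decision tree by querying the variables in this set. For each outcome, the restricted functions satisfy (1) on an induced subgraph, and the degree of $h$ has dropped. Stop if $v$ has become zero or $h$ has become constant, and repeat otherwise. If $h$ is constant from the start, no query is needed. The tree has depth at most $dm_d$. The set $T$ of variables occurring in it therefore has size at most $t_d=2^{dm_d}=2^{O(d^8)}$.

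For each value of $x_T$, either $u(x_T,\cdot)$ and $v(x_T,\cdot)$ vanish identically or $h(x_T,\cdot)$ is constant. Choose a cell $x^0$ with $v(x^0)\ne0$. Let $u',v'\in V_T$ be obtained from $u,v$ by fixing the variables outside $T$ as in $x^0$. In either case $u'=e^hv'$ at all cells with the given $x_T$. Since $v'\ne0$, this proves (a).

### Part (b)

Given $T$, expand $h=\sum_Jx^Jh_J$ over the complete sets $J\subseteq O\setminus T$. Here $h_\varnothing\in V_T$, and $h_J\in V_{T\cap N(J)}$ for $J\ne\varnothing$. These functions can be chosen independently, and $h$ is full exactly when all of them are.

For $u,v\in V_T$, equation (1) is equivalent to
$$
u=e^{h_\varnothing}v\qquad\text{and}\qquad h_Jv=0\ \text{ for all }J\ne\varnothing.
$$
Together with (a), this gives the criterion. For necessity, take $S$ to be the support of $v$.

The first condition in (b) depends only on the graph induced on $T$ and on $S$. For a given $J$, the second depends only on these data and on $T\cap N(J)$. For fixed $d$ there are finitely many such configurations. Each is decided by an existential sentence over the reals, so the answers can be tabulated in advance. It remains to enumerate the $O(n^{t_d+d})$ pairs $(T,J)$.

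### Part (c)

Put $k=d-2$. Let $W$ consist of a node $w$ and a node $w_a$ for each $a\in\{0,1\}^k$ with $|a|$ even. Let $L$ be the complete multipartite graph whose parts are $W$ and the $k$ pairs of Section 4. Add $b$ and $c$ as before, and put $N_a=\{(i,1-a_i):1\le i\le k\}$.

Add pairwise non-adjacent nodes, one for each neighbourhood in the following table. In the last row, $a$ is even and $a'$ differs from $a$ in one coordinate.

| Index | Neighbourhood | Full function on it |
|---|---|---|
| $a$ even | $N_a\cup\{w,w_a\}$ | $\ell_a\,(x_w+x_{w_a}-1)$ |
| $a$ odd | $N_a\cup\{w\}$ | $\ell_a\,(1-x_w)$ |
| $\sigma=\{a,a'\}$ | $N_a\cup N_{a'}\cup\{w_a\}$ | $\ell_\sigma\,(1-x_{w_a})$ |

The cliques have at most $k+2=d$ nodes. Each function in the last column annihilates
$$
\sum_{a\text{ even}}y^a(x_w-x_{w_a})-\sum_{a\text{ odd}}y^ax_w.
$$
By Proposition 1, $D(\beta)$ is rank deficient at some $\beta\in\Omega$.

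Take any non-zero solution of (1) at such a point. Apply the proof of Proposition 1 and then Step 1 of Proposition 2. Neither introduces a new variable of $W$. We obtain a non-zero function $v=\sum_ay^av_a(x_W)$, with each $v_a$ affine, that is annihilated by a full function on each neighbourhood in the table.

We use one observation. A full affine function on $\{0,1\}^2$ is non-zero at $00$ and cannot vanish at two neighbouring points. Its zero set is thus $\{11\}$ or a subset of $\{01,10\}$. An affine function that vanishes at three points of the square is zero. So every affine function annihilated by a full one vanishes at both $00$ and $11$.

Set $y=p_a$. For even $a$, the observation gives $v_a=\lambda_a(x_w-x_{w_a})$ for a constant $\lambda_a$. For odd $a$, the function $v_a$ vanishes where $x_w=0$, so $v_a=\lambda_ax_w$.

For an edge $\{a,a'\}$ in direction $i$, with $a$ even, set $x_{w_a}=0$ and fix each pair $j\ne i$ at $p_{a_j}$. The observation, applied to the $i$th pair, gives $\lambda_a+\lambda_{a'}=0$. The cube is connected and $v\ne0$, so all $\lambda_a$ are non-zero. The solution therefore involves all $2^{k-1}=2^{d-3}$ variables $x_{w_a}$. ∎
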